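# Sharp Long-Time Error Analysis for PDE Approximation with Hidden-Layer Concatenated Physics Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Zhang and Dong bounded the error of hidden-layer concatenated physics informed neural networks (HLConcPINNs) with block time marching in terms of the loss. Their constants grow exponentially in time and contain derivatives of the trained networks. For the viscous Burgers' equation we determine the exact order of the worst-case error. Suppose that the equation is posed on $(-\ell,\ell)$ without forcing, that the data are bounded by $U$, and that the $L^2$ residuals are at most $\delta\le1$ in every time block. Then the largest possible $L^2$ error on the block ending at time $T$ is comparable to
$$\frac{m}{\sqrt{\nu+m}},\qquad m=\min\big\{T\delta,\ \nu\ln(1+\delta e^{U\ell/\nu})\big\},$$
uniformly in $T$, in $\delta$ and in the viscosity $\nu\le\nu_0$. The upper bound assumes no bound on the networks and extends to bounded forcing. The lower bound is attained by a single tanh neuron. We also obtain network-independent $L^2$ bounds for the heat, wave and nonlinear Klein–Gordon equations. They are, respectively, uniform in time, quadratic in time, and exponential with a rate that is optimal within a factor of three. Finally, the residuals can be made small with any smooth non-polynomial activations and any hidden widths of at least $d+1$.

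**Keywords:** physics informed neural network; hidden-layer concatenation; block time marching; Burgers' equation; metastability

## 1. Introduction

A physics informed neural network (PINN) [20] is trained by minimizing the residuals of a partial differential equation and of its initial and boundary conditions. The residuals can be computed, whereas the error cannot. A basic task of the theory is therefore to say how large the error can be when the residuals are small.

Mishra and Molinaro [16] and De Ryck et al. [3] addressed this with energy estimates and Grönwall's inequality. Qian, Zhang and Dong [19] extended that approach to hidden-layer concatenated networks [18] with block time marching [4]. For the heat, Burgers', wave and nonlinear Klein–Gordon equations, they showed that networks with small residuals exist and that the loss controls the error.

Three features limit this result:

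1. The constant is multiplied by $2e^{C\Delta t}$ in every block. For a viscous shock it is at least $e^{cT/\nu}$.
2. The constant contains $C^1$ norms of the trained networks, which the loss does not control.
3. The first two hidden layers must be wide tanh layers. The later layers do not contribute to the approximation.

Better estimates are known for linear equations. Zeinhofer et al. [22] proved network-independent bounds with $L^2$ boundary penalties on a fixed time interval. Hillebrecht and Unger [6] used semigroup growth bounds and input-to-state stability, with boundary residuals measured in the maximum norm in time.

For the Burgers' equation, Zheng and Zhu [23] proved input-to-state stability of the zero solution under disturbances that are small in the maximum norm. The exponentially slow motion of a viscous shock and its sensitivity to boundary data are classical [7, 9]. The result closest to ours is due to Lee [12]. For the stationary equation on $(-1,1)$, with boundary values $1$ and $-1$ imposed exactly, he showed that the best constant between the squared $L^2$ error and the loss has order $\nu e^{2/\nu}$.

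This leaves the following question.

- How large can the error of a time-marching PINN be, in terms of the loss, the time horizon and the viscosity, if nothing else is known about the networks?

Our main result, Theorems 4.2 and 4.3, answers it for the Burgers' equation up to constant factors. It covers arbitrary bounded time-dependent data, boundary conditions enforced only in $L^2$, and the whole nonlinear range $0<\delta\le1$. The order found in [12] is recovered in the limit $T\to\infty$, $\delta\to0$.

The main difficulty is that an $L^2$ boundary residual allows the network to be arbitrarily large. We control the part of the network that violates the maximum principle with a specially constructed entropy, uniformly in time and viscosity. A weighted $L^1$ estimate with a nonlinear damping term then produces the quantity $m$. A Nash-type inequality at the viscous scale converts this into the $L^2$ bound. These steps build on the kinetic description of entropies [13], on $L^1$ contraction [8], and on Nash's argument [17].

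We complement the main result in two ways. For the other three equations, classical multiplier and duality methods give the growth of the error in time. We also remove the tanh layers and the logarithmic factors from the residual bounds of [19].

Section 2 describes the method, and Sections 3–6 treat the four equations. Section 7 contains closing remarks. The longer proofs are in the appendix (Section 8).

## 2. Hidden-Layer Concatenated Physics Informed Neural Networks and Block Time Marching

### 2.1 Hidden-Layer Concatenated Networks

Let $D\subset\mathbb R^d$ be a bounded domain and $z=(x,t)$. A hidden-layer concatenated network with hidden widths $l_1,\dots,l_{L-1}$, $L\ge2$, is
$$u_\theta(z)=\sum_{j=1}^{L-1}M_j\phi_j(z)+b_L,\qquad \phi_0(z)=z,\quad \phi_j=\sigma_j(W_j\phi_{j-1}+b_j)\in\mathbb R^{l_j}.$$
It has $N_c=\sum_jl_j$ hidden nodes. We call the architecture *admissible* if every $l_j\ge d+1$ and every $\sigma_j\in C^\infty(\mathbb R)$ is not a polynomial.

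### 2.2 Block Time Marching

Fix $\Delta t>0$ and put
$$t_i=i\Delta t,\qquad I_i=[t_{i-1},t_i],\qquad \Omega_i=D\times I_i,\qquad \Omega_{*i}=\partial D\times I_i.$$
A network $u_{\theta_i}$ approximates the solution $u$ on $\Omega_i$. Its temporal residual is
$$R_{tb_i}=u_{\theta_i}(\cdot,t_{i-1})-u_{\theta_{i-1}}(\cdot,t_{i-1}),\qquad u_{\theta_0}(\cdot,0)=u(\cdot,0).\tag{2.1}$$
We write $u_\theta$ for the function equal to $u_{\theta_i}$ on block $i$, and drop the block index from residuals in the same way. The error is $\hat u=u_\theta-u$, with $\hat u(0^-)=0$. As in [19], the total error on a block is
$$\mathcal E_i=\|\hat u\|_{L^2(\Omega_i)}.$$

Throughout, $u$ is $C^2$ up to the boundary, and $\|\cdot\|$ is the norm of $L^2(D)$. Our bounds on the error in terms of residuals use only that the approximations are $C^2$ on each closed block. They therefore hold for every architecture and all weights.

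### 2.3 Residuals and Training Loss

For each equation we use the residuals of [19]. We denote by $\delta_i^2$ the sum of their squared $L^2$ norms on block $i$. This is the usual least-squares loss of the original marching scheme [4].

The generalization error $\mathcal E_{G_i}$ of [19] accumulates over blocks, includes further matching terms at earlier times, and contains unsquared boundary norms. Hence $\sum_{j\le i}\delta_j^2\le\mathcal E_{G_i}^2$ whenever $\mathcal E_{G_i}\le1$, and our error bounds apply to that scheme too.

Let $\mathcal L_j$ be the training loss obtained from $\delta_j^2$ by quadrature, with $M_{int}$, $M_{tb}$ and $M_{sb}$ interior, temporal and boundary points. If the residuals are $C^2$, the midpoint rule on a box, or any rule of the same accuracy, gives
$$\max_{j\le i}\delta_j^2\le\delta_T^2:=\max_{j\le i}\Big[\mathcal L_j+C_j\big(M_{int}^{-2/(d+1)}+M_{tb}^{-2/d}+M_{sb}^{-2/d}\big)\Big].\tag{2.2}$$
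As in [19], $C_j$ depends on the $C^2$ norms of the squared residuals. Every error bound below thus holds with $\delta_T$ in place of the $\delta_j$. The boundary quadrature term is $M_{sb}^{-2/d}$, compared with $M_{sb}^{-1/d}$ in [19].

## 3. HLConcPINN for Approximating the Heat Equation

### 3.1 Heat Equation and Residuals

Let $\partial D$ be smooth, and consider $u_t-\Delta u=f$ with $u(\cdot,0)=u_{in}$ and $u|_{\partial D}=u_d$. The residuals are (2.1) and
$$R_{int}=\partial_tu_\theta-\Delta u_\theta-f,\qquad R_{sb}=u_\theta|_{\partial D}-u_d.$$

### 3.2 Error Analysis

**Theorem 3.1.** Let $k\ge3$ be an integer and suppose $\|u\|_{H^k(\Omega_i)}\le K$ for all $i$. Let $N\ge1$, and take any admissible architecture with $N_c+1\ge\binom{N+d+1}{d+1}$. Then there are networks $u_{\theta_i}$ of this architecture with
$$\delta_i\le CN^{2-k}\quad\text{for all }i.$$
The constant $C$ is independent of $N$, of the architecture and of the number of blocks.

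*Proof.* Lemma 8.1 gives $\|\hat u\|_{H^2(\Omega_i)}\le CKN^{2-k}$. The constant is the same for all blocks, since they are translates of one another. By the trace inequality, each residual is bounded by the $H^2$ norms of $\hat u$ on the current and preceding blocks. ∎

With the same order of nodes, the bound in [19] is $N^{2-k}\ln^2N$ and requires two tanh layers.

**Theorem 3.2.** There is a constant $C$, depending only on $D$ and $\Delta t$, such that for all networks and all $i$,
$$\mathcal E_i\le C\max_{j\le i}\delta_j.$$

## 4. HLConcPINN for Approximating the Burgers' Equation

### 4.1 Viscous Burgers' Equation and Residuals

Let $D=(-\ell,\ell)$ and $0<\nu\le\nu_0$. Consider
$$u_t+uu_x-\nu u_{xx}=f,\qquad u(\cdot,0)=u_{in},\qquad u(-\ell,t)=g_1(t),\quad u(\ell,t)=g_2(t).\tag{4.1}$$
Assume $|u_{in}|,|g_1|,|g_2|\le U_0$ and $|f|\le F$, where $U_0>0$ and $F\ge0$. Set
$$U=(U_0^2+4F\ell)^{1/2},\qquad \Lambda=e^{U\ell/\nu}.$$
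The residuals are (2.1) and
$$R_{int}=\partial_tu_\theta+u_\theta\partial_xu_\theta-\nu\partial_x^2u_\theta-f,\qquad R_{sb}=\big(u_\theta(-\ell,\cdot)-g_1,\ u_\theta(\ell,\cdot)-g_2\big).$$
Thus
$$\delta_i^2=\|R_{int}\|_{L^2(\Omega_i)}^2+\|R_{tb_i}\|^2+\|R_{sb}\|_{L^2(I_i)}^2.$$

### 4.2 Error Analysis

**Theorem 4.1.** Theorem 3.1 holds for (4.1), with $d=1$.

*Proof.* The only additional term is $u_\theta\hat u_x+\hat u\,u_x$. Since $H^2(\Omega_i)\subset L^\infty(\Omega_i)$, its $L^2$ norm is at most $C(K+\|\hat u\|_{H^2})\|\hat u\|_{H^2}$. ∎

In the next three theorems, $c$ and $C$ are positive constants that depend only on $\ell,U_0,F,\Delta t$ and $\nu_0$. For $0<\delta\le1$ and $i\ge1$, define
$$m=\min\{t_i\delta,\ \nu\ln(1+\delta\Lambda)\}.\tag{4.2}$$

**Theorem 4.2.** If $\delta_j\le\delta\le1$ for all $j\le i$, then
$$\mathcal E_i\le C\,\frac{m}{\sqrt{\nu+m}}.\tag{4.3}$$
Moreover, at every time $t\le t_i$,
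$$\int_D\min\Big\{1,\frac{\ell-|x|}{\nu}\Big\}\,|\hat u(x,t)|\,dx\le Cm.\tag{4.4}$$
If instead $\delta_j\le\delta$ for all $j\le i$ with $\delta>1$, then $\mathcal E_i\le C\delta$.

**Theorem 4.3.** Let $F=0$, so that $U=U_0$, and let $u=-U\tanh(Ux/2\nu)$ be the stationary shock. For every $\nu\le\nu_0$, $i\ge1$ and $0<\delta\le1$, there is a network with one tanh neuron, used on all blocks, such that $\delta_j\le\delta/2$ for $j\le i$ and
$$\mathcal E_i\ge c\,\frac{m}{\sqrt{\nu+m}}.$$

By Lemma 8.1, the same lower bound is attained with $\delta_j\le\delta$ by every sufficiently large admissible architecture with prescribed activations.

**Theorem 4.4.** If $u\in C^4$, then for all networks and all $i$,
$$\mathcal E_i^2\le\frac C\nu\,\min\{t_i,\ \nu e^{U\ell/\nu}\}^2\,\max_{j\le i}\Big[\mathcal L_j+C_j\big(M_{int}^{-1}+M_{tb}^{-2}+M_{sb}^{-2}\big)\Big].$$

*Proof.* Apply Theorem 4.2 with $\delta=\delta_T$ from (2.2). For $\delta\le1$, use $m\le\delta\min\{t_i,\nu\Lambda\}$. For $\delta>1$, use $\min\{t_i,\nu\Lambda\}\ge\min\{\Delta t,U\ell\}$. ∎

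**Remark 4.5.** Estimate (4.3) contains three bounds of different character:
$$\mathcal E_i\le C\,t_i\,\nu^{-1/2}\delta,\qquad \mathcal E_i\le C\sqrt{t_i\delta},\qquad \mathcal E_i\le C\nu^{1/2}e^{U\ell/\nu}\delta.$$
The first replaces the factor $e^{cT/\nu}$ of [19] by $T/\sqrt\nu$. The second is uniform in the viscosity, and the third is uniform in time.

Since $cm\le m/\sqrt{\nu+m}\le\sqrt m$, we also get an exact convergence criterion for $F=0$. Along any sequence of values of $(\nu,t_i,\delta)$, the worst-case error tends to zero if and only if $m\to0$.

## 5. HLConcPINN for Approximating the Wave Equation

### 5.1 Wave Equation and Residuals

Consider $u_t=v$, $v_t-\Delta u=f$ on $D=(0,1)^d$ with periodic boundary conditions. The networks have two outputs $(u_\theta,v_\theta)$, and $\hat v=v_\theta-v$. Let $[\,\cdot\,]$ denote the difference of traces on opposite faces, and put
$$R_{int1}=\partial_tu_\theta-v_\theta,\quad R_{int2}=\partial_tv_\theta-\Delta u_\theta-f,\quad R_{sb1}=[v_\theta],\quad R_{sb2}=[\nabla u_\theta].$$
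Let $R_{tb1}$ and $R_{tb2}$ be the residuals (2.1) of $u_\theta$ and $v_\theta$. Following [19], the loss $\delta_i^2$ also includes $\nabla R_{int1}$ and $\nabla R_{tb1}$.

### 5.2 Error Analysis

**Theorem 5.1.** Theorem 3.1 holds for the wave equation.

*Proof.* Apply Lemma 8.1 to $u\in H^k$ and $v\in H^{k-1}$, with the same hidden layers. This gives $\|\hat u\|_{H^2}+\|\hat v\|_{H^1}\le CN^{2-k}$ on each block. These norms bound all the residuals. ∎

To state the energy estimate, let
$$B_j=\int_{I_j}\Big|\int_{\partial D}\hat v\,\partial_n\hat u\,ds\Big|\,dt.$$
This is the boundary term that [19] bounds by the boundary residuals times norms of the solution and the network.

**Theorem 5.2.** There is $C=C(d,\Delta t)$ such that, for $t\in I_i$,
$$\|\hat u(t)\|\le C\sum_{j\le i}(i-j+1)\,\delta_j,\qquad \|\nabla\hat u(t)\|+\|\hat v(t)\|\le C\sum_{j\le i}\delta_j+C\Big(\sum_{j\le i}B_j\Big)^{1/2}.$$
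If $\delta_j\le\delta$, the two sums involving $\delta_j$ are $O(t_i^2\delta)$ and $O(t_i\delta)$. Neither power of $t_i$ can be lowered.

## 6. HLConcPINN for Approximating the Nonlinear Klein–Gordon Equation

### 6.1 Nonlinear Klein–Gordon Equation and Residuals

Let $\partial D$ be smooth, $\varepsilon,a>0$ and $\varepsilon_1\ge0$. Let $g$ be Lipschitz with constant $L_g>0$. Consider
$$u_t=v,\qquad \varepsilon^2v_t-a^2\Delta u+\varepsilon_1^2u+g(u)=f,\qquad u|_{\partial D}=u_d.$$
The residuals are as in Section 5, except that
$$R_{int2}=\varepsilon^2\partial_tv_\theta-a^2\Delta u_\theta+\varepsilon_1^2u_\theta+g(u_\theta)-f$$
and the only boundary residual is $R_{sb1}=v_\theta|_{\partial D}-\partial_tu_d$.

### 6.2 Error Analysis

**Theorem 6.1.** Theorem 3.1 holds for this equation.

*Proof.* Argue as for Theorem 5.1, using $|g(u_\theta)-g(u)|\le L_g|\hat u|$. ∎

Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$. Put $\omega=(a^2\lambda_1+\varepsilon_1^2)^{1/2}$ and
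$$\lambda=\begin{cases}L_g/(2\varepsilon\omega),&L_g\le2\omega^2,\\ \sqrt{L_g-\omega^2}\,/\varepsilon,&L_g\ge2\omega^2.\end{cases}$$

**Theorem 6.2.** There is $C=C(D,\Delta t,\varepsilon,a,\varepsilon_1,L_g)$ such that, for $t\in I_i$ and $S_i=\sum_{j\le i}e^{\lambda(t_i-t_j)}\delta_j$,
$$\|\hat u(t)\|\le CS_i,\qquad \|\nabla\hat u(t)\|+\|\hat v(t)\|\le CS_i+C\Big(\sum_{j\le i}B_j\Big)^{1/2}.$$
For $g(u)=L_g\sin u$, the rate $\lambda$ cannot be lowered when $L_g\ge2\omega^2$. When $L_g<2\omega^2$, it cannot be lowered below $\lambda/3$.

The network-dependent terms $B_j$ are not amplified in time. In the test problem of [19], $D=(0,1)$, $\varepsilon=a=\varepsilon_1=L_g=1$ and $T=10$. The exponential factor in the squared error is $e^{50}$ there and $e^{2\lambda T}<e^{3.1}$ here.

## 7. Concluding Remarks

For the unforced Burgers' equation we have found the worst-case error of block time marching, up to constants, for all losses $\delta\le1$, all horizons and all viscosities $\nu\le\nu_0$. For all four equations, the $L^2$ error is bounded by the residuals with constants that do not involve the networks. The modified marching scheme of [19] is not needed for these bounds.

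Some limitations remain.

- As in [19], we do not prove that a sequential optimizer finds networks with small residuals.
- The quadrature constants $C_j$ still depend on the networks. Some such control is needed to exclude overfitting [5].
- Our parabolic $L^2$ bounds concern the total error on a block. The pointwise-in-time bound (4.4) is in a weighted $L^1$ norm.
- For $F>0$ we do not claim that the value of $U$ is optimal.

## 8. Appendix: Auxiliary Results and Proofs of Main Theorems

### 8.1 Some Auxiliary Results

**Lemma 8.1.** Let $n=d+1$, let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, and let $N\ge1$. For every admissible architecture with $N_c+1\ge\binom{N+n}{n}$, there are hidden parameters with the following property. For every integer $k\ge2$ and every $f\in H^k(\Omega)$, some choice of the output layer gives
$$\|f-f_\theta\|_{H^s(\Omega)}\le C_{k,\Omega}\,N^{s-k}\|f\|_{H^k(\Omega)},\qquad s=0,1,2.$$

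The reduction to polynomials follows Mhaskar's approach to shallow networks [15], and the scaling limit below is the one used by de Boor and Ron [1]. The additional point is that every node of every layer contributes one dimension. The width $d+1$ cannot be lowered, since a narrower first layer makes all outputs constant in some direction.

We claim no bound on the output weights. For wider networks whose hidden parameters depend on $f\in W^{k,\infty}$, faster rates are known [21].

*Proof.* Let $\mathbb P_N$ be the polynomials of degree at most $N$, and let $J$ denote the Taylor polynomial of degree $N$ at $0$.

*Step 1: choice of the nodes.* On an interval where $\sigma_j^{(N+1)}\ne0$, Rolle's theorem shows that each lower derivative has finitely many zeros. So there is $\beta$ with $\sigma_j^{(r)}(\beta)\neq0$ for $0\le r\le N$.

Suppose that $D\phi_{j-1}(0)$ has rank $n$, as is true for $j=1$. Put $\tilde\phi=\phi_{j-1}-\phi_{j-1}(0)$ and consider the candidate nodes $\psi_{\mathbf w}=\sigma_j(\beta+\mathbf w\cdot\tilde\phi)$. Then
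$$J\psi_{\mathbf w}=\sum_{r=0}^N\frac{\sigma_j^{(r)}(\beta)}{r!}\,J\big((\mathbf w\cdot\tilde\phi)^r\big)$$
is a polynomial in $\mathbf w$.

Suppose that a linear functional on $\mathbb P_N$ annihilates every $J\psi_{\mathbf w}$. Comparing coefficients in $\mathbf w$, it annihilates $J(\tilde\phi^\alpha)$ for $|\alpha|\le N$. Let $B$ be a left inverse of $D\tilde\phi(0)$. The functional then annihilates
$$J\big((B\tilde\phi)^\alpha\big)=z^\alpha+\text{terms of higher degree},\qquad|\alpha|\le N.$$
These polynomials form a basis of $\mathbb P_N$, so the functional is zero.

Hence $J\psi_{\mathbf w}$ avoids any given proper subspace of $\mathbb P_N$ for almost every $\mathbf w$. Likewise, $\nabla\psi_{\mathbf w}(0)=\sigma_j'(\beta)D\tilde\phi(0)^\top\mathbf w$ avoids any given proper subspace of $\mathbb R^n$ for almost every $\mathbf w$.

Starting from the constant function, we can therefore choose the nodes one at a time so that each enlarges the span of the Taylor polynomials, until this span is $\mathbb P_N$. At the same time we make the first $n$ nodes of each layer have independent gradients at $0$, which preserves the rank condition. Since $N_c+1\ge\dim\mathbb P_N$, for each $|\alpha|\le N$ some network output $F_\alpha$ satisfies $JF_\alpha=z^\alpha$.

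*Step 2: scaling.* By Taylor's theorem, $\eta^{-|\alpha|}F_\alpha(\eta z)\to z^\alpha$ in $C^2(\overline\Omega)$ as $\eta\to0$. Replace $W_1$ by $\eta W_1$ with $\eta$ small. Then every $p\in\mathbb P_N$ is within $e^{-N}\|p\|_{L^2(\Omega)}$ of a network output in $H^2(\Omega)$.

*Step 3: polynomial approximation.* After an affine change of variables, $\overline\Omega\subset(-\frac12,\frac12)^n$. Extend $f$ boundedly to an $H^k$ function supported in $(-\frac34,\frac34)^n$, and substitute $z_r=\cos\vartheta_r$. The result is a periodic $H^k$ function that is even in each variable. Its Fourier sum over $|\xi|_1\le N$ is a polynomial $p\in\mathbb P_N$ in $z$. Parseval's identity gives $\|f-p\|_{H^s(\Omega)}\le CN^{s-k}\|f\|_{H^k(\Omega)}$. Now apply Step 2. ∎

**Lemma 8.2.** Let $Y,Z,r\ge0$ on $[0,t_i]$, with $Y$ absolutely continuous on each block and $Y(0^-)=0$. Suppose that $\gamma>0$ and that, on every block $j\le i$,
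$$Y'+Z\le r,\qquad Z\ge\gamma Y,\qquad \int_{I_j}r\le K^2,\qquad \sqrt{Y(t_{j-1}^+)}\le\sqrt{Y(t_{j-1}^-)}+K.$$
Then $\int_{I_j}Z\le5K^2(1-\rho)^{-2}$ for all $j\le i$, where $\rho=e^{-\gamma\Delta t/2}$.

*Proof.* The numbers $a_j=\sqrt{Y(t_j^-)}$ satisfy $a_j\le\rho(a_{j-1}+K)+K$. By induction, $a_j+K\le2K/(1-\rho)$. Finally, $\int_{I_j}Z\le(a_{j-1}+K)^2+K^2$. ∎

**Lemma 8.3.** Let $D=(-\ell,\ell)$, $0<\nu\le\nu_0$ and $\chi(x)\ge c_0\min\{1,(\ell-|x|)/\nu\}$ with $c_0>0$. For each $\eta>0$ there is $C=C(\eta,c_0,\ell,\nu_0)$ such that
$$\|s\|^2\le\eta\nu^2\int_D\chi s_x^2+\frac C\nu\Big(\int_D\chi|s|\Big)^2,\qquad s\in H^1(D).$$

*Proof.* Let $0<\vartheta\le\min\{1,\ell/\nu_0\}$. Divide each half of $D$ into equal intervals $J$ of length $b\in[\vartheta\nu/2,\vartheta\nu]$. On $J$, let $\xi\in(0,b)$ be the distance from the endpoint nearer to $\partial D$. Then $\chi\ge c_0\xi/\nu$.

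Choose $\xi_0\in[b/2,b]$ with $|s(\xi_0)|\le4b^{-2}\int_J\xi|s|$. The Cauchy–Schwarz inequality gives
$$|s(\xi)-s(\xi_0)|^2\le|\ln(\xi/\xi_0)|\int_J\xi s_x^2.$$
Integrating over $J$,
$$\int_Js^2\le Cb\int_J\xi s_x^2+Cb^{-3}\Big(\int_J\xi|s|\Big)^2\le C\vartheta\nu^2\int_J\chi s_x^2+\frac{C}{\vartheta^3\nu}\Big(\int_J\chi|s|\Big)^2.$$
Sum over $J$ and take $\vartheta$ small. ∎

### 8.2 Proof of Theorem 3.2: Heat Equation

Let $-\Delta\psi=1$ in $D$ and $\psi=0$ on $\partial D$. Then $\psi\ge0$. Put $Y=\int_D\psi\hat u^2$. Since $\hat u_t-\Delta\hat u=R_{int}$, Green's formula gives
$$Y'+2\int_D\psi|\nabla\hat u|^2+\|\hat u\|^2=2\int_D\psi\hat uR_{int}+\int_{\partial D}|\partial_n\psi|\,R_{sb}^2.$$
Therefore
$$Y'+\tfrac12\|\hat u\|^2\le C\|R_{int}\|^2+C\|R_{sb}\|_{L^2(\partial D)}^2.$$
Also $Y\le C\|\hat u\|^2$, and $\sqrt Y$ jumps by at most $C\|R_{tb_j}\|$ at $t_{j-1}$. Apply Lemma 8.2 with $Z=\frac12\|\hat u\|^2$. ∎

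### 8.3 Proof of Theorems 4.2 and 4.3: Burgers' Equation

Define the overshoot $y$ and a weight $\mu$ by
$$y=(|u_\theta|-U)_+,\qquad \mu(x)=1+\frac1\nu\Big(e^{-U_0(\ell+x)/\nu}+e^{-U_0(\ell-x)/\nu}\Big).$$

**Lemma 8.4.** We have $|u|\le U$. If $\delta\ge0$ and $\delta_j\le\delta$ for all $j\le i$, then
$$\int_{\Omega_j}\mu y^2\le C\delta^2,\qquad j\le i.\tag{8.1}$$

*Proof.* Let $w(x)=(U_0^2+2F(x+\ell))^{1/2}$. Then
$$U_0\le w\le U,\qquad w'\ge0,\qquad w''\le0,\qquad ww'=F.$$
Note also that $\nu\mu'+U_0\mu\ge0$ and $\int_D\mu\le A:=2\ell+2/U_0$.

*Step 1: construction of an entropy.* For $\kappa\ge0$, let $h(\cdot,\kappa)$ solve
$$\nu h_{xx}+(w+\kappa)h_x=-\kappa\mu,\qquad h(\pm\ell,\kappa)=0.\tag{8.2}$$
The function $h$ is smooth in $(x,\kappa)$ and vanishes at $\kappa=0$. It is nonnegative by the maximum principle, so $h_x(-\ell,\kappa)\ge0\ge h_x(\ell,\kappa)$. Integrating (8.2) over $D$ gives
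$$\nu|h_x(-\ell,\kappa)|+\nu|h_x(\ell,\kappa)|=\kappa\int_D\mu-\int_Dw'h\le A\kappa.\tag{8.3}$$

The function $p=\mu+h_x$ satisfies $p(-\ell)>0$ and
$$\nu p_x+(w+\kappa)p=\nu\mu'+w\mu\ge0.$$
Hence $p\ge0$. Moreover, $\int_Dp=\int_D\mu\le A$.

Differentiating (8.2) in $\kappa$ gives $\nu h_{\kappa xx}+(w+\kappa)h_{\kappa x}=-p$, with zero boundary values. Thus $h_\kappa\ge0$ and $h_{\kappa x}(-\ell,\kappa)\ge0$. Using an integrating factor and $w+\kappa\ge U_0$, we get
$$-h_{\kappa x}(x,\kappa)\le\frac1\nu\int_{-\ell}^xe^{-U_0(x-\xi)/\nu}p(\xi)\,d\xi.$$
Integration from $x$ to $\ell$ yields
$$0\le h_\kappa\le A_1:=A/U_0.\tag{8.4}$$

Extend $h$ by zero to $\kappa<0$, and set $H(x,z)=\int_0^zh(x,\kappa)\,d\kappa$. By (8.4),
$$0\le h(x,z)\le A_1z_+,\qquad H\le zh,\qquad H\le\tfrac12A_1z_+^2,\qquad h^2\le2A_1H.\tag{8.5}$$
The last inequality shows that $\sqrt H$ is Lipschitz in $z$ with constant $\sqrt{A_1/2}$.

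*Step 2: the entropy inequality.* The function $z=u_\theta-w$ satisfies
$$z_t+(w+z)z_x+w'z-\nu z_{xx}=R_{int}+f-F+\nu w''\le R_{int}.$$
Multiply by $h(x,z)\ge0$ and integrate over $D$. Subscripts on $h$ and $H$ denote partial derivatives.

The flux $\int_0^z(w+\kappa)h\,d\kappa$ vanishes at $x=\pm\ell$, so
$$\int_D(w+z)hz_x=-\int_Dw'H-\int_D\int_0^{z_+}(w+\kappa)h_x\,d\kappa\,dx.$$
Since $h$ vanishes at $x=\pm\ell$ and $h_\kappa\ge0$,
$$-\nu\int_Dhz_{xx}\ge\nu\int_Dh_xz_x=\nu\big[H_x(x,z)\big]_{-\ell}^{\ell}-\int_D\int_0^{z_+}\nu h_{xx}\,d\kappa\,dx.$$
Put $Y=\int_DH(x,z)\,dx$. Adding these relations and using (8.2), we find
$$Y'+\frac12\int_D\mu z_+^2+\int_Dw'(zh-H)\le\int_DhR_{int}-\nu\big[H_x(x,z)\big]_{-\ell}^{\ell}.$$
The third term on the left is nonnegative. At the endpoints $z_+$ is bounded by the modulus of the corresponding component of $R_{sb}$, because $g_1,g_2\le U_0\le w$. By (8.3), (8.5), $\mu\ge1$ and Young's inequality,
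$$Y'+\frac14\int_D\mu z_+^2\le A_1^2\|R_{int}\|^2+\frac A2|R_{sb}|^2.$$

We have $Y(0^-)=0$, since $u_{in}\le w$. By (8.5), $Y\le\frac12A_1\int_D\mu z_+^2$, and $\sqrt Y$ jumps by at most $\sqrt{A_1/2}\,\|R_{tb_j}\|$ at $t_{j-1}$. Lemma 8.2 now gives $\int_{\Omega_j}\mu z_+^2\le C\delta^2$.

Since $(u_\theta-U)_+\le z_+$, this bounds the positive overshoot. The transformation $u(x,t)\mapsto-u(-x,t)$ preserves the form of (4.1), the bounds on the data and the residual norms. As $\mu$ is even, it gives the same bound for the negative overshoot. This proves (8.1). Taking $u_\theta=u$ and $\delta=0$ gives $|u|\le U$. ∎

**Proof of Theorem 4.2.** Since $|\hat u|\le2U+y$, the case $\delta>1$ follows from (8.1).

Assume $0<\delta\le1$, and put $m_\infty=\nu\ln(1+\delta\Lambda)$. By concavity, $m_\infty\ge\delta\nu\ln(1+\Lambda)\ge U\ell\delta$. Also $m_\infty\le U\ell+\nu_0$. Hence
$$c\delta\le m\le m_\infty\le C.\tag{8.6}$$

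With $\bar u=(u_\theta+u)/2$, the error satisfies
$$\hat u_t+(\bar u\hat u)_x-\nu\hat u_{xx}=R_{int}.\tag{8.7}$$
We have $|\bar u|+|\hat u|/2=\max\{|u_\theta|,|u|\}\le U+y$. Multiplying by $|\hat u|$ and using $y|\hat u|\le\hat u^2/4+y^2$ gives
$$|\bar u\hat u|\le U|\hat u|-\tfrac14\hat u^2+y^2.\tag{8.8}$$
The negative quadratic term will produce the logarithm in (4.2).

*Step 1: a weighted $L^1$ inequality.* Define
$$\chi(x)=\int_0^{U(\ell-|x|)/\nu}\big(e^{-\xi}-\Lambda^{-1}\big)\,d\xi.$$
This function is $C^2$ and concave, vanishes at $\pm\ell$, and takes values in $[0,1]$. Direct differentiation gives
$$|\chi'|=\frac{U}{\nu\Lambda}\big(e^{U|x|/\nu}-1\big)\le\min\Big\{U\mu,\frac U\nu\Big\},\qquad \nu\chi''+U|\chi'|=-\frac{U^2}{\nu\Lambda}.\tag{8.9}$$
For $\xi\le\xi_0:=U\ell/(2\nu_0)$, the integrand is at least $e^{-\xi_0}-e^{-2\xi_0}$. Therefore
$$\chi\ge c\min\{1,(\ell-|x|)/\nu\},\qquad \chi+\nu|\chi'|\ge c.\tag{8.10}$$

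Let $\hat u_\eta=(\hat u^2+\eta^2)^{1/2}$. Multiplying (8.7) by $\hat u/\hat u_\eta$ gives
$$\partial_t\hat u_\eta+(\bar u\hat u_\eta)_x-\nu\partial_x^2\hat u_\eta\le|R_{int}|+\eta|\bar u_x|.$$
Integrate against $\chi$, move the spatial derivatives onto $\chi$, and let $\eta\to0$. By (8.8) and (8.9), the function $P(t)=\int_D\chi|\hat u|$ satisfies, almost everywhere on each block,
$$P'+\frac{U^2}{\nu\Lambda}\int_D|\hat u|+\frac14\int_D|\chi'|\hat u^2\le\int_D|R_{int}|+2U|R_{sb}|+U\int_D\mu y^2.$$
By (8.1) and $\delta\le1$, the right side has integral at most $C\delta$ over each block. The jump of $P$ at $t_{j-1}$ is also at most $C\delta$. Writing $P_j=P(t_j^-)$, with $P_0=0$, we obtain
$$P_j+\frac{U^2}{\nu\Lambda}\int_{\Omega_j}|\hat u|+\frac14\int_{\Omega_j}|\chi'|\hat u^2\le P_{j-1}+C\delta,\tag{8.11}$$
$$P_j-C\delta\le P(t)\le P_{j-1}+C\delta\qquad\text{on block }j.\tag{8.12}$$
In particular, $P_j\le Ct_j\delta$.

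*Step 2: saturation in time.* We claim that $P_j\le Cm_\infty$ for all $j\le i$. By induction it suffices to treat blocks with $P_j\ge P_{j-1}$. On such a block, (8.11) gives
$$\int_{\Omega_j}|\hat u|\le C\nu\Lambda\delta,\qquad \int_{\Omega_j}|\chi'|\hat u^2\le C\delta.\tag{8.13}$$
If $\delta\Lambda\le1$, then $\nu\Lambda\delta\le2m_\infty$, and so $\int_{\Omega_j}|\hat u|\le Cm_\infty$.

If $\delta\Lambda>1$, put $x_0=m_\infty/U$. Then $e^{Ux_0/\nu}=1+\delta\Lambda>2$. For $|x|>x_0$, (8.9) gives $|\chi'|\ge Ue^{U|x|/\nu}/(2\nu\Lambda)$. Hence
$$\int_{D\cap\{|x|>x_0\}}\frac{dx}{|\chi'|}\le\frac{4\nu^2\Lambda}{U^2(1+\delta\Lambda)}\le\frac{4\nu^2}{U^2\delta}.$$
By the Cauchy–Schwarz inequality and (8.13), the region $|x|>x_0$ contributes at most $C\nu$ to $\int_{\Omega_j}|\hat u|$. In the remaining region we use $|\hat u|\le2U+y$ and (8.1), which give a contribution of at most $C(x_0+\delta)$. Since $\nu\le m_\infty/\ln2$ and (8.6) holds, again $\int_{\Omega_j}|\hat u|\le Cm_\infty$.

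In both cases, averaging the left inequality in (8.12) over $I_j$ gives $P_j\le Cm_\infty$. This proves the claim. Together with Step 1 and (8.6), it yields
$$P(t)\le Cm\quad(t\le t_i),\qquad \int_{\Omega_i}|\chi'|\hat u^2\le Cm.\tag{8.14}$$
In view of (8.10), this proves (4.4).

*Step 3: the bound $\mathcal E_i^2\le Cm$.* Let $\Pi$ denote truncation to $[-2U,2U]$, and put $s=\Pi(\hat u)$. Then $|\hat u|\le|s|+y$. By (8.10),
$$cs^2\le2U\chi|\hat u|+\nu|\chi'|\hat u^2.$$
Integrating over $\Omega_i$ and using (8.14), (8.1) and (8.6), we get $\mathcal E_i^2\le Cm$.

*Step 4: the bound $\mathcal E_i^2\le Cm^2/\nu$.* Let $\Gamma(\xi)=\int_0^\xi\Pi$ and $V=\int_D\chi\Gamma(\hat u)$. Note that $\Pi(\xi)^2\le2\Gamma(\xi)\le\xi^2$. Testing (8.7) with $\chi s$ and using $\chi''\le0$ gives
$$V'+\nu\int_D\chi s_x^2\le\int_D\chi s_x\bar u\hat u+\int_D\chi's\,\bar u\hat u+\int_D\chi sR_{int}+\frac U2|R_{sb}|^2.$$
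We estimate the three integrals on the right.

Almost everywhere on $\{s_x\neq0\}$ we have $\hat u=s$ and $|\bar u|\le2U$. So the first integral is at most
$$\frac\nu2\int_D\chi s_x^2+\frac{2U^2}\nu\|s\|^2.$$
By (8.8), $|s\bar u\hat u|\le|s|(U|s|+Uy+y^2)\le2Us^2+3Uy^2$. So by (8.9), the second integral is at most
$$\frac{2U^2}\nu\|s\|^2+3U^2\int_D\mu y^2.$$
The third is at most $\nu^{-1}\|s\|^2+\nu\|R_{int}\|^2$. Consequently
$$V'+\frac\nu2\int_D\chi s_x^2\le\frac{4U^2+1}{\nu}\|s\|^2+r,\qquad r\ge0,\quad\int_{I_j}r\le C\delta^2.$$

Apply Lemma 8.3 with $\eta=1/(8U^2+4)$, and use $\int_D\chi|s|\le P$. This gives $V'+\nu^{-1}\|s\|^2\le C\nu^{-2}P^2+r$. Since $\hat u^2\le2s^2+2y^2$,
$$V'+\frac1{2\nu}\|\hat u\|^2\le\frac{C}{\nu^2}P^2+\frac1\nu\|y\|^2+r.$$
By (8.14), (8.1) and (8.6), the right side has integral at most $Cm^2/\nu^2$ over each block.

The function $\sqrt\Gamma$ is Lipschitz, so $\sqrt V$ jumps by at most $C\delta\le Cm/\nu$. Apply Lemma 8.2 with $Z=\|\hat u\|^2/(2\nu)$, $\gamma=1/\nu_0$ and $K=Cm/\nu$. The result is $\mathcal E_i^2\le Cm^2/\nu$.

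Steps 3 and 4 together give
$$\mathcal E_i^2\le\frac{Cm^2}{\max\{m,\nu\}}\le\frac{2Cm^2}{\nu+m},$$
which is (4.3). ∎

**Proof of Theorem 4.3.** Let $c_1>0$ be a small constant with $Uc_1\le1$, and put $\eta=c_1m/t_i$. Then $\eta\le c_1\delta$. On all blocks take
$$u_\theta(x,t)=\eta+u(x-\eta t)=\eta-U\tanh\frac{U(x-\eta t)}{2\nu}.$$

*Residuals.* By Galilean invariance, $R_{int}=0$. Also $R_{tb_1}=\eta$, and $R_{tb_j}=0$ for $j>1$. With $\xi=\eta t\le c_1m$,
$$\hat u(x,t)=\eta+\int_0^\xi|u'(x-\zeta)|\,d\zeta,\qquad |u'(x)|\le\frac{2U^2}\nu e^{-U|x|/\nu}.$$
Using $m\le\nu\ln(1+\delta\Lambda)$ and Bernoulli's inequality, we find
$$0\le\hat u(\pm\ell,t)-\eta\le\frac{2U}\Lambda\big(e^{U\xi/\nu}-1\big)\le\frac{2U}\Lambda\big((1+\delta\Lambda)^{Uc_1}-1\big)\le2U^2c_1\delta.$$
Thus $\delta_j\le Cc_1\delta\le\delta/2$ if $c_1$ is small. By (8.6) we may also arrange $c_1m\le\ell/2$.

*Error.* Let $b=\nu\ell/(2\nu_0)$ and $J=(-b,\xi+b)\subset D$. For $0\le\zeta\le\xi$, the interval $J-\zeta$ contains $(-b,b)$. Hence
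$$\int_J\hat u\,dx\ge\xi\int_{-b}^b|u'|\,dx=2U\xi\tanh\frac{U\ell}{4\nu_0}.$$
The Cauchy–Schwarz inequality gives $\|\hat u(t)\|^2\ge c\xi^2/(\xi+\nu)$. On the second half of $I_i$ we have $c_1m/2\le\xi\le c_1m$. Integrating over that half yields $\mathcal E_i^2\ge cm^2/(\nu+m)$. ∎

### 8.4 Proof of Theorems 5.2 and 6.2: Wave and Klein–Gordon Equations

In both cases the errors satisfy
$$\hat u_t-\hat v=R_{int1},\qquad \varepsilon^2\hat v_t-a^2\Delta\hat u+(\varepsilon_1^2+q)\hat u=R_{int2},$$
where $q$ is measurable and $|q|\le L_g$. For the wave equation, take $\varepsilon=a=1$ and $\varepsilon_1=L_g=0$. We use the transposition method [10, 14].

*Step 1: the dual problem.* Fix $t_*\in I_i$ and $\phi\in C_c^\infty(D)$ with $\|\phi\|=1$. Choose $\tilde q\in C_c^\infty(D\times(0,t_*))$ with $|\tilde q|\le L_g$. Let $\varphi$ be the smooth solution of
$$\varepsilon^2\varphi_{tt}-a^2\Delta\varphi+(\varepsilon_1^2+\tilde q)\varphi=0,\qquad\varphi(t_*)=0,\quad\varphi_t(t_*)=\phi,$$
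with periodic or zero Dirichlet conditions, respectively. We claim that on $I_j\cap[0,t_*]$,
$$\|\varphi\|_{H^1(D)}+\|\varphi_t\|\le CG_{i-j},\qquad \|\partial_n\varphi\|_{L^2_tL^2(\partial D)}\le CG'_{i-j}.\tag{8.15}$$
Here $G_n=n+1$ and $G_n'=1$ for the wave equation, and $G_n=G_n'=e^{\lambda n\Delta t}$ for the Klein–Gordon equation.

For the Klein–Gordon equation, let $\kappa=(L_g-2\omega^2)_+$ and
$$\mathcal N=\varepsilon^2\|\varphi_t\|^2+a^2\|\nabla\varphi\|^2+(\varepsilon_1^2+\kappa)\|\varphi\|^2\ge\varepsilon^2\|\varphi_t\|^2+(\omega^2+\kappa)\|\varphi\|^2.$$
Then
$$|\mathcal N'|=2\Big|\int_D(\kappa-\tilde q)\varphi\varphi_t\Big|\le\frac{\kappa+L_g}{\varepsilon\sqrt{\omega^2+\kappa}}\,\mathcal N=2\lambda\mathcal N.$$
This proves the first bound in (8.15). The second follows from the hidden regularity estimate [10]: if $\varepsilon^2\varphi_{tt}-a^2\Delta\varphi=\Psi$ and $\varphi|_{\partial D}=0$ on an interval $I$ of length at most $\Delta t$, then
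$$\|\partial_n\varphi\|_{L^2(\partial D\times I)}\le C\Big(\sup_I\big(\|\nabla\varphi\|+\|\varphi_t\|\big)+\int_I\|\Psi\|\Big).$$

For the wave equation, energy conservation gives $\|\varphi_t\|^2+\|\nabla\varphi\|^2=1$, and hence the first bound. For the second, fix a coordinate $x_k$ and let $\varphi^o$ be $\varphi$ minus its reflection under $x_k\mapsto1-x_k$. On the faces $x_k=0,1$ we have $\varphi^o=0$ and $\partial_k\varphi^o=2\partial_k\varphi$. Multiplying the equation for $\varphi^o$ by $x_k\partial_k\varphi^o$ gives
$$\frac12\int_{x_k=1}|\partial_k\varphi^o|^2=\frac d{dt}\int_Dx_k\varphi_t^o\,\partial_k\varphi^o+\int_D\Big(\frac12|\varphi_t^o|^2-\frac12|\nabla\varphi^o|^2+|\partial_k\varphi^o|^2\Big).$$
Integration over a block completes the proof of (8.15).

*Step 2: the $L^2$ estimate.* Let $\beta=[\hat u]$ for the wave equation and $\beta=\hat u|_{\partial D}$ for the Klein–Gordon equation. Its time derivative is $R_{sb1}$ plus the corresponding trace of $R_{int1}$. Its jumps in time are the corresponding traces of $R_{tb1}$. The loss controls both of these residuals in $H^1(D)$, so
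$$\|\beta(t)\|_{L^2(\partial D)}\le C\sum_{n\le j}\delta_n\qquad\text{on block }j.$$

On each block,
$$\frac d{dt}\,\varepsilon^2\!\int_D(\hat u\varphi_t-\hat v\varphi)=\int_D\big(\varepsilon^2R_{int1}\varphi_t-R_{int2}\varphi+(q-\tilde q)\hat u\varphi\big)+a^2\!\int_{\partial D}(\hat u\,\partial_n\varphi-\varphi\,\partial_n\hat u).$$
The first boundary term pairs $\beta$ with $\partial_n\varphi$. The second vanishes in the Dirichlet case, and pairs $R_{sb2}$ with $\varphi$ in the periodic case.

Integrate up to $t_*$, include the jumps at the times $t_{j-1}$, and let $\tilde q\to q$ in $L^2$. By (8.15),
$$\Big|\int_D\hat u(t_*)\phi\Big|\le C\sum_{j\le i}G_{i-j}\delta_j+C\sum_{j\le i}G'_{i-j}\sum_{n\le j}\delta_n\le C\sum_{j\le i}G_{i-j}\delta_j.$$
The last step uses $\sum_{r=0}^nG_r'\le CG_n$. Taking the supremum over $\phi$ proves both $L^2$ bounds.

*Step 3: the energy estimate.* Let $\mathcal H^2=\varepsilon^2\|\hat v\|^2+a^2\|\nabla\hat u\|^2$ and $\mathcal H_*=\sup_{[0,t_i]}\mathcal H$. On each block,
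$$\tfrac12(\mathcal H^2)'=\int_D\hat v\big(R_{int2}-(\varepsilon_1^2+q)\hat u\big)+a^2\int_D\nabla\hat u\cdot\nabla R_{int1}+a^2\int_{\partial D}\hat v\,\partial_n\hat u.$$
The jump of $\mathcal H^2$ at $t_{j-1}$ is at most $C\mathcal H_*\delta_j$. Hence
$$\mathcal H_*^2\le C\mathcal H_*\Big(\sum_{j\le i}\delta_j+(\varepsilon_1^2+L_g)\int_0^{t_i}\|\hat u\|\Big)+C\sum_{j\le i}B_j.$$
The time integral is absent for the wave equation. For the Klein–Gordon equation, Step 2 bounds it by $C\sum_{j\le i}S_j\le CS_i$. Young's inequality gives the stated energy bounds.

*Step 4: sharpness.* It suffices to construct smooth pairs $(u+\hat u,v+\hat v)$. Lemma 8.1 approximates such pairs arbitrarily well in $H^2(D\times(0,t_i))$, and all quantities in the estimates are continuous in that norm.

For the wave equation, take $u=0$, $\hat u=\eta t^2/2$ and $\hat v=\eta t$. The only nonzero residual is $R_{int2}=\eta$, and $B_j=0$. This shows that both powers of $t_i$ are optimal.

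For the Klein–Gordon equation, take a smooth function $u=u(t)$ and define the data from it. Let $\Phi$ be the first Dirichlet eigenfunction, and let $Y$ solve
$$\varepsilon^2Y''+(\omega^2+L_g\cos u)Y=0.$$
Put $\hat u=\eta Y\Phi$ and $\hat v=\eta Y'\Phi$. For fixed $i$, as $\eta\to0$, we have $\delta_1\le C\eta+O(\eta^2)$ and $\delta_j=O(\eta^2)$ for $1<j\le i$. So any valid exponential rate is at least the growth rate of $Y$.

If $L_g\ge2\omega^2$, choose $u=\pi$ and $Y=e^{\lambda t}$.

If $L_g<2\omega^2$, rescale time so that $\varepsilon=1$. Then $\lambda=L_g/(2\omega)<\omega$. Choose $Y=e^{\rho(t)}\cos\omega t$ with $\rho'=\frac23\lambda\cos^2\omega t$. A direct calculation gives $Y''+(\omega^2+q_0)Y=0$, where
$$q_0=\tfrac43\lambda\omega\sin2\omega t-(\rho')^2,\qquad |q_0|\le\tfrac{16}9\lambda\omega<L_g.$$
Take $u=\arccos(q_0/L_g)$, which is smooth. Since $\rho(t)=\lambda t/3+O(1)$, the growth rate is $\lambda/3$. This is an instance of classical parametric resonance [2, 11]. ∎
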